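# WEAK APPROACHABILITY OF RANDOM SETS: A SHARP THRESHOLD IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M=\|m_{ij}\|$ be a finite matrix of probability distributions on a compact subset of $\mathbb R^d$, with means $\bar m_{ij}$. Except in Section 7, $d=2$. At stage $n$, players I and II simultaneously choose mixed actions $p_n$ and $q_n$, and a point $Y_n$ is drawn from $\sum p_n(i)q_n(j)m_{ij}$. Both players then learn $p_n,q_n,Y_n$. Write $\bar Y_N$ for the average of the first $N$ points.

Following Blackwell [5], a closed set $S$ is *weakly approachable* by I if, for each $\varepsilon>0$ and all large $N$, he has a strategy (depending on $N$) that gives $\operatorname{dist}(\bar Y_N,S)<\varepsilon$ with probability at least $1-\varepsilon$, whatever II does. It is *weakly excludable* by II if, for some $\Delta>0$, II can enforce $\operatorname{dist}(\bar Y_N,S)>\Delta$ in the same sense.

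Hou [11] described the weakly approachable sets of the $2\times2$ games whose means form a convex quadrilateral. Vieille [22] proved that in every finite game one of the two alternatives holds. The size of a set does not decide which one: in Hou's games a curve can be weakly approachable, while the complement of a thin strip is weakly excludable. We ask which alternative holds for a *typical* set with fine structure.

Our random sets are level sets of random functions. Call a random function $g$ on $\mathbb R^d$ a *relief* if it has the following properties.

(a) Its law is invariant under all translations, and any two increasing events are nonnegatively correlated.

(b) $g=\Gamma(\omega)$, where $\omega=(\omega_z)_{z\in\mathbb Z^d}$ is i.i.d. with a law $\mu$ whose support $K$ is a compact, connected, locally connected metric space. Every $\Gamma(\omega)$ is 1-Lipschitz with values in $[-1,1]$. The map $\Gamma$ commutes with integer translations, $\Gamma(\omega)(x)$ depends only on the $\omega_z$ within a fixed distance $r_0\ge1$ of $x$, and $\|\Gamma(\omega)-\Gamma(\omega')\|_\infty\le\sup_z\operatorname{dist}(\omega_z,\omega'_z)$.

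(c) There is a $\kappa\in K$ such that replacing coordinates of $\omega$ by $\kappa$ never lowers $\Gamma(\omega)$.

The target of level $\ell$ and mesh $1/t$ is

$$S(t,\ell)=\{x:g(tx)\ge\ell\}.\tag{1.1}$$

A nonrandom function $c(t)$ is a *sharp threshold* if, for every $\eta>0$, with probability tending to 1 as $t\to\infty$, the set $S(t,c(t)-\eta)$ is weakly approachable by I and $S(t,c(t)+\eta)$ is weakly excludable by II.

Let $z(p,q)=\sum p(i)q(j)\bar m_{ij}$. Let $R(p)$ be its range for fixed $p$, and $T(q)$ its range for fixed $q$. The condition on the game is

(N) *no point lies in all the $T(q)$, and no point lies in all the $R(p)$.*

By Blackwell's criterion for convex sets, (N) says that neither player can approach a single point.

Our main result is that every planar game satisfying (N) has a sharp threshold for every relief (Theorem 2). If an isometry exchanges the players and the relief has the matching symmetry, the threshold is 0 (Corollary 2). For Hou's square game and the relief of Example 1, this means that the critical area fraction is exactly $\frac12$. For reliefs that do not attain their essential bounds, (N) is necessary and sufficient for a sharp threshold that stays away from those bounds (Theorem 3). In three dimensions, (N) does not imply a sharp threshold (Theorem 4). We do not prove that $c(t)$ converges in the absence of symmetry.

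The closest earlier work concerns alternating games with independent random winners. Pearl [18] found the threshold on a binary tree. Cardona-Tobón, Sturm and Swart [7] proved that a critical value exists when the moves of one player matter only through their sum. When this is true of both players, as in approachability, they obtained bounds and conjectured a critical value and clustering. Theorem 5 proves clustering and a sharp threshold for that lattice game, but not convergence of the threshold.

Corollary 2 is an analogue of the Harris–Kesten theorem [12]. Winning is not a crossing event, however, since Hou's weakly approachable sets may be disconnected. The level sets of the value can merge and split, unlike the clusters of Toom's rule in the density classification theorem of [6].

The proof has two parts. Sections 3 and 4 show, deterministically, that small islands in the level sets of the value become rare (Theorem 1). The tools are modelled on lap numbers [16] and Kruzhkov's entropies [13]. Section 5 shows that a value which stays random must have islands. It uses Austin's Lipschitz version [1] of Friedgut's junta theorem [9], averaging over translates as in [3], and sprinkling in the spirit of [4]. Its last step is a variant of Sheffield's non-coexistence theorem [19]. For the related link between sharp thresholds and delocalization, see [17].

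EXAMPLE 1. Let $G\subset\mathbb R^d$ be compact and nonempty. Let $\nu$ be a nonatomic measure on $(0,1]$, positive on intervals and finite away from 0. For a Poisson process of points $(y,m)$ with intensity $dy\,\nu(dm)$, put

$$h(x)=\sup_{(y,m)}\,(m-\operatorname{dist}(x,y+G))^+.\tag{1.2}$$

Let $\omega_z$ be the same supremum over $y\in z+[0,1)^d$, translated by $-z$. The support $K$ of its law is the uniform closure of the finite maxima of such terms. This set is compact and has a largest element. If $k,k'\in K$ are at distance $a$, then $\max((k-s)^+,(k'-a+s)^+)$, $0\le s\le a$, joins them in $K$ at unit speed. So $K$ is connected and locally connected.

By the Harris inequality for Poisson processes [14], $h$ is a relief. So are $\max(h_1,h_2)$ and $(h_1-h_2)/2$ for independent functions of this form. For the latter, $\kappa$ consists of the largest element and the zero function.

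In particular, take $g=(h_1-h_2)/2$ with $d=2$, $G=\{0\}$ and $\nu(dm)=m^{-3}dm$ for both terms. This relief is isotropic and has the law of $-g$. The area fraction $P(g(0)\ge\ell)$ decreases continuously and strictly from 1 to 0 on $[-\frac12,\frac12]$, and equals $\frac12$ at $\ell=0$.

**2. The value of a target.** Put $H(\xi)=\max_p\min_q\xi\cdot z(p,q)$. This function is positively homogeneous and $L$-Lipschitz, with $L=\max|\bar m_{ij}|$. A point $w$ lies in all the $T(q)$ exactly when $w\cdot\xi\le H(\xi)$ for all $\xi$. It lies in all the $R(p)$ exactly when the reverse inequality holds. Thus (N) says that no linear function lies below $H$ or above $H$.

For Lipschitz $f$, let $u(\cdot,t)=V_tf$ be the unique Lipschitz viscosity solution of

$$u_t=H(Du),\qquad u(\cdot,0)=f.\tag{2.1}$$

We use the following standard facts [8], [10]. Here $B(x,r)$ denotes an open ball.

(V1) $V_t$ is an order-preserving semigroup. It commutes with translations and addition of constants, and does not increase Lipschitz constants. A larger $H$ gives a larger solution. Being a solution is a local property, preserved by locally uniform limits.

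(V2) $V_t(\theta\circ f)=\theta\circ V_tf$ for nondecreasing Lipschitz $\theta$, and $V_1[f(t\,\cdot)](0)=V_tf(0)$.

(V3) $V_tf(x)$ depends only on the values of $f$ on $\bar B(x,Lt)$, and lies between their minimum and maximum.

Subtracting a linear function from $H$ only translates each $V_tf$. The semigroup $f\mapsto-V_t(-f)$ belongs to $\hat H(\xi)=-H(-\xi)$, that is, to the transposed matrix. Transposition preserves (N).

The next lemma is Vieille's reduction [22] in the form we need.

LEMMA 1. *If $V_tg(0)>\ell$, then $S(t,\ell)$ is weakly approachable by* I. *If $V_tg(0)<\ell$, it is weakly excludable by* II.

PROOF. Let $A_hf(x)$ be the value of the matrix $\|\int f(x+hy)\,m_{ij}(dy)\|$. By backward induction, $A_{1/N}^Nf(0)$ is the value of the game in which I maximizes $Ef(\bar Y_N)$. The operator $A_h$ is monotone and commutes with constants and translations. Also $|A_hf-f|\le Ch\operatorname{Lip}f$, and $(A_h\psi-\psi)/h\to H(D\psi)$ locally uniformly for smooth $\psi$. Monotone, stable, consistent schemes converge [2], so $A_{1/N}^Nf\to V_1f$ for bounded Lipschitz $f$.

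Suppose $v=V_tg(0)>\ell$. Take $f=\theta(g(t\,\cdot))$, where $\theta$ rises linearly from 0 to 1 on $[\ell,v]$ and is constant on either side. Then $V_1f(0)=1$, so I can make $P(\bar Y_N\in S(t,\ell))$ tend to 1.

If $v<\ell'<\ell$, II can similarly make $P(g(t\bar Y_N)<\ell')$ tend to 1. The points in question are at distance at least $(\ell-\ell')/t$ from $S(t,\ell)$. Q.E.D.

LEMMA 2. *Assume* (N). *There are vectors with $\xi_1+\xi_2+\xi_3=0$ and $\sum H(\xi_i)<0$. There is also a constant $C_0$ such that, if $f\le\ell$ outside a disc of radius $r$, then $V_tf\le\ell$ for $t\ge C_0r$. The same holds with $\ge\ell$ in both places.*

PROOF. The half-planes $\{w:w\cdot\xi\le H(\xi)\}$ have no common point, and four of them have a bounded intersection. By compactness and Helly's theorem, three have no common point. Farkas' lemma gives the $\xi_i$.

Center the disc at 0. For each nonzero $\xi_i$ we have $f(x)\le\ell+C(r|\xi_i|+\xi_i\cdot x)^+$ for some $C$. Hence

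$$V_tf(x)\le\ell+C\,(r|\xi_i|+\xi_i\cdot x+tH(\xi_i))^+ .$$

The expressions in parentheses add up to $r\sum|\xi_i|+t\sum H(\xi_i)$, which is nonpositive for $t\ge C_0r$. One of them is then nonpositive. The last assertion follows by passing to $\hat H$. Q.E.D.

**3. Islands in the case $H(e)+H(-e)=0$ for some unit vector $e$.** Call $x$ an $(\eta,r)$-*peak* of $f$ if the component of $\{f>f(x)-\eta\}$ containing $x$ lies in $B(x,r)$. A *pit* of $f$ is a peak of $-f$. The following theorem holds for all planar games satisfying (N). Its proof occupies this section and the next.

THEOREM 1. *Assume* (N), *let $\eta,r>0$, and put $T_0=C_0r$. There is a constant $C$ with the following property. Let $f$ be 1-Lipschitz, with $|f|\le1$ and $f=0$ outside $B(0,n)$, $n\ge1$. If $t_1\ge0$ and $t_{j+1}\ge t_j+T_0$, then*

$$\sum_j\operatorname{area}\{(\eta,r)\text{-peaks and pits of }V_{t_j}f\}\le Cn^2.\tag{3.1}$$

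Write $u(\cdot,t)=V_tf$ and $\beta=\eta/4$. An *island of level $a$* at time $t$ is a component of $\{u(\cdot,t)>a\}$ that lies in a disc of radius $r$ and contains a point where $u>a+3\beta$. Every peak lies in an island whose level belongs to the finite set $\beta\mathbb Z\cap[-1,1]$. So it suffices to show, for fixed $a$, that $u$ and $-u$ have at most $Cn^2$ islands at all the times $t_j$ together.

Suppose $H(e)+H(-e)=0$, and take $e$ vertical. After subtracting a linear function, $H(\pm e)=0$. Then $|H(\xi)|$ is at most $L$ times the absolute value of the horizontal coordinate of $\xi$. By comparison, $u(x,t+s)$ lies between the extremes of $u(\cdot,t)$ on the horizontal segment with center $x$ and half-length $Ls$. In this case a *slice* means a horizontal line. If there is no such $e$, the only slice is the whole plane.

Apply these bounds, or (V3), over short time steps and pass to the limit. We find that every $(x,\tau)$ can be *traced back* to any earlier time, within its slice, along a Lipschitz path on which $u\ge u(x,\tau)$. It can also be traced back along one on which $u\le u(x,\tau)$. A *$b$-path* is a continuous path $\gamma$ in one slice, defined on a time interval, with $u(\gamma(s),s)>b$ throughout.

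LEMMA 3. *Let $D$ be an island of level $a$ at time $t$, and let $b>a$. One of the following holds.*

(i) *Two $b$-paths that start at time $t$, one in $D$ and one outside $D$, meet by time $t+T_0$.*

(ii) *No $b$-path on $[t,t+T_0]$ starts in $D$.*

PROOF. In $\mathbb R^2\times[t,t+T_0]$, let $W_1$ be the set reached by $b$-paths starting in $D$, and $W_2$ the set reached by those starting outside $D$. A $b$-path cannot start on $\partial D$, and it can be slightly translated, shortened or prolonged. Hence both sets are relatively open. By tracing back, their union is $\{u>b\}$. If they meet, (i) holds.

Otherwise, for $\varepsilon>0$, the function $(u-b-\varepsilon)^+1_{W_1}$ agrees near each point with either $(u-b-\varepsilon)^+$ or 0. It is therefore a Lipschitz solution. At time $t$ it vanishes outside $D$, so by Lemma 2 it vanishes everywhere at time $t+T_0$. Since $\varepsilon$ is arbitrary, (ii) holds. Q.E.D.

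Fix a slice $\Sigma$ and levels $a<b$. An *$(a,b)$-component* at time $t$ is a component of $\{x\in\Sigma:u(x,t)>a\}$ on which $u$ exceeds $b$ somewhere. Let $N(t)$ be their number. Each contains a disc, or an interval, of radius $b-a$. Thus $N(0)\le Cn^2$ for the plane and $N(0)\le Cn$ for a line.

A component at a later time is a *successor* of a given component if a $b$-path leads from the given one to it. A component at time $t$ is *lost* if it has no successor at time $t+T_0$, or if it shares a successor with another component at some time in $(t,t+T_0]$. Consider the property

(P) *no $(a,b)$-component has two successors at the same time.*

LEMMA 4. *If* (P) *holds, $N$ is nonincreasing, and at most $2[N(t)-N(t+T_0)]$ of the components at time $t$ are lost.*

PROOF. By tracing back, every later component is a successor. So $N$ is nonincreasing. If two components share a successor at time $\tau$, then (P), applied to that successor, shows that their later successors coincide whenever both exist.

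For each component at time $t+T_0$, choose a predecessor at time $t$. This leaves $N(t)-N(t+T_0)$ components unchosen. A chosen component that is lost shares a successor with some partner, and that partner must be unchosen. Two chosen components cannot have the same partner. Otherwise all three would have the same successor at the later of the two sharing times, and the two chosen components would have the same successor at time $t+T_0$. Q.E.D.

PROOF OF THEOREM 1 WHEN THE SLICES ARE LINES. Suppose two $b$-paths end in different components. Between their endpoints is a point where $u\le a$. Trace it back with $u\le a$. It stays between the two paths, so they start in different components. This proves (P).

Apply Lemma 3 to an island $D$, with $b=a+2\beta$. In case (i), move both paths vertically by any amount less than $\beta$ in absolute value. They become $(a+\beta)$-paths, still starting in $D$ and outside $D$ respectively. So, for an interval of heights of length $2\beta$, the line at that height has a lost $(a,a+\beta)$-component inside $D$. In case (ii), take a point of $D$ where $u>a+3\beta$. Every line within $\beta$ of it has a lost $(a,a+2\beta)$-component inside $D$.

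Sum the bounds of Lemma 4 over the times $t_j$ and over the two pairs of levels, and integrate over the height. Lines at distance greater than $n$ from the origin contribute nothing, since $u=0$ on them. The total number of islands is therefore at most $Cn^2$. The same argument applies to $-u$. Q.E.D.

**4. Islands in the case $H(e)+H(-e)\ne0$ for all unit vectors $e$.** Replacing $(H,f)$ by $(\hat H,-f)$ if necessary, we assume in Lemmas 5–7 that (N) holds and

$$H(\xi)+H(-\xi)>0\qquad\text{for }\xi\ne0.\tag{4.1}$$

LEMMA 5. *Let $f_1,f_2\le0$ be Lipschitz, with $f_1f_2=0$. Then $V_tf_1\cdot V_tf_2=0$ and $V_t(f_1+f_2)=V_tf_1+V_tf_2$.*

PROOF. With $F=f_1-f_2$, we have $V_tf_1=\min(V_tF,0)$ and $V_tf_2=\min(V_t(-F),0)$. Since $\hat H\le H$, we have $-V_t(-F)\le V_tF$. This gives the first assertion. It follows that

$$\min(V_tf_1+\varepsilon,0)+\min(V_tf_2+\varepsilon,0)$$

agrees near each point of space-time with one of its two terms. So it is a solution. Let $\varepsilon\to0$. Q.E.D.

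LEMMA 6. *Property* (P) *holds for $u$ in the plane.*

PROOF. Let $\gamma_1,\gamma_2$ be $b$-paths on $[t,\tau]$ that start in the same component of $\{u>a\}$. Choose $a'\in(a,b)$ so that their starting points are joined in $\{u(\cdot,t)\ge a'\}$. Identify the plane with $\mathbb C$, and put

$$U_s=\{u(\cdot,s)<a'\},\qquad \phi_s(x)=\frac{x-\gamma_1(s)}{x-\gamma_2(s)},\qquad\rho=b-a'.$$

The points $\gamma_i(s)$ are at distance greater than $\rho$ from $U_s$. Closed curves in $U_t$ wind equally about $\gamma_1(t)$ and $\gamma_2(t)$, so $\phi_t$ has a continuous square root on $U_t$. We show that this property passes from $s$ to $s+h$ whenever $Lh<\rho/8$ and each $\gamma_i$ moves by less than $\rho/2$.

Let $\sigma$ be a continuous square root of $\phi_s$ on $U_s$, and let $x\in U_{s+h}$. The disc $B=\bar B(x,\rho/4)$ avoids both $\gamma_i(s)$, so $\phi_s$ has a continuous square root $\psi$ on $B$. On $B$, write

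$$\min(u(\cdot,s)-a',0)=f_++f_-,$$

where $f_\pm$ is the part carried by $\{\sigma=\pm\psi\}$. Both parts are Lipschitz. Extend them to the plane by projection onto $B$. By Lemma 5 and (V3), exactly one of $V_hf_+$ and $V_hf_-$ is negative at each $y\in U_{s+h}\cap B(x,\rho/8)$. Put $\sigma'(y)=\pm\psi(y)$ accordingly.

This value does not depend on the choice of $x$ or $\psi$, since it is determined by the data on $\bar B(y,Lh)$. So $\sigma'$ is a continuous square root of $\phi_s$ on $U_{s+h}$. The ratio $\phi_{s+h}/\phi_s$ also has one there, because the segments $[\gamma_i(s),\gamma_i(s+h)]$ avoid $U_{s+h}$. After finitely many steps, $\phi_\tau$ has a continuous square root on $U_\tau$.

Suppose the paths end in different components of $\{u(\cdot,\tau)>a\}$. One of these, say $D$, is bounded, because $u(\cdot,\tau)$ has compact support. In a fine hexagonal tiling, take the closed hexagons that meet the compact set $D\cap\{u\ge a'\}$. The boundary of their union consists of simple closed polygons in $U_\tau$, and one of these separates the two endpoints. Along it $\phi_\tau$ has winding number $\pm1$, which rules out a square root. Q.E.D.

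LEMMA 7. *There is a convex, positively homogeneous function $\varphi$, positive away from 0, such that $\int\varphi(DV_tf)\,dx\le\int\varphi(Df)\,dx$ for all $t\ge0$ and all compactly supported Lipschitz $f$.*

PROOF. The nonzero triples of vectors with sum 0 form a connected set. The sum $\sum H(\xi_i)$ is negative for the triple of Lemma 2 and positive for $(e,-e,0)$. So it vanishes for some nonzero triple. By (4.1), that triple is not collinear. After subtracting a linear function from $H$, we may assume that $H$ vanishes on the three rays through $\xi_1,\xi_2,\xi_3$. Let $\varphi$ be the gauge of the triangle with these vertices. It is linear between the rays.

By (V3) we may work on a large torus. Let $v$ solve $v_t=H(Dv)+\varepsilon\Delta v$ with initial value $f$. Then $v_t$ and $D^2v$ are square integrable and $|Dv|\le\operatorname{Lip}f$. Moreover $v(\cdot,t)\to V_tf$ uniformly as $\varepsilon\to0$. Let $\varphi_\delta$ be a mollification of $\varphi$ at radius $\delta$. Integration by parts gives

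$$\frac d{dt}\int\varphi_\delta(Dv)=-\int H(Dv)\operatorname{tr}\big(D^2\varphi_\delta(Dv)D^2v\big)-\varepsilon\sum_j\int D\partial_jv\cdot D^2\varphi_\delta(Dv)\,D\partial_jv .\tag{4.2}$$

The last term is nonpositive by convexity. We have $|D^2\varphi_\delta|\le C/\delta$, and $D^2\varphi_\delta=0$ at distance greater than $\delta$ from the rays. Since $H$ is Lipschitz and vanishes on the rays, $H\,D^2\varphi_\delta$ is uniformly bounded and tends to 0 pointwise. Integrate (4.2) in time and let $\delta\to0$. Dominated convergence gives $\int\varphi(Dv(\cdot,t))\le\int\varphi(Df)$. Now let $\varepsilon\to0$ and use weak lower semicontinuity. Q.E.D.

PROOF OF THEOREM 1 UNDER (4.1). By Lemma 3, each island of $u$ is a lost $(a,a+2\beta)$-component. Lemmas 4 and 6 bound their total number by $Cn^2$.

Next let $D_1,\dots,D_k$ be the islands of $-u$ of level $-a$ at time $t$. Let $\tilde f$ equal $a$ on these islands and $u(\cdot,t)$ elsewhere. Then $\max(\tilde f,a)=\max(u(\cdot,t),a)$, and

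$$\min(u(\cdot,t)-a,0)=\min(\tilde f-a,0)+\sum_i(u(\cdot,t)-a)1_{D_i}.$$

By Lemma 5 the terms on the right evolve separately. By Lemma 2 the last $k$ vanish after time $T_0$. Hence $V_{T_0}\tilde f=u(\cdot,t+T_0)$, and Lemma 7 gives

$$\int\varphi(Du(\cdot,t+T_0))\le\int\varphi(Du(\cdot,t))-\sum_i\int_{D_i}\varphi(Du(\cdot,t)).$$

Integrating along the horizontal lines within $\beta$ of a point where $u<a-3\beta$ shows that $\int_{D_i}|Du|\ge4\beta^2$. Since $\int\varphi(Df)\le Cn^2$, there are at most $Cn^2$ such islands at all the times $t_j$ together. Q.E.D.

COROLLARY 1. *Assume* (N), *and let $g$ be a relief. For all $\eta,r>0$, the probability that 0 is an $(\eta,r)$-peak or pit of $V_tg$ tends to 0 as $t\to\infty$.*

PROOF. Suppose this probability is at least $\varepsilon$ at times $t_1<\dots<t_k$ that are at least $T_0$ apart. Obtain $f$ by truncating $g$ between $\pm(n-|x|)^+$. Then $V_{t_j}f=V_{t_j}g$ on $B(0,n-1-Lt_k)$. Taking expectations in (3.1) gives $k\varepsilon\pi(n-1-Lt_k-r)^2\le Cn^2$ for large $n$. Hence $k\le C/(\pi\varepsilon)$. Q.E.D.

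**5. Sufficient condition for a sharp threshold.**

THEOREM 2. *Let $d=2$, let $M$ satisfy* (N), *and let $g$ be a relief. Then $\operatorname{Var}V_tg(0)\to0$ as $t\to\infty$, and $c(t)=EV_tg(0)$ is a sharp threshold.*

The second assertion follows from the first by Lemma 1. We quote the following result.

LEMMA 8 (Austin [1], Theorem 1.1). *Let $(K,\mu)$ be as in* (b). *For $\Lambda,\varepsilon>0$ there is an integer $q\ge1$, independent of $n$, with the following property. If $F:K^n\to\mathbb R$ is $\Lambda$-Lipschitz for the maximum metric, there is a set $J$ of at most $q$ coordinates with $E|F-E(F\mid\omega_J)|<\varepsilon$.*

Suppose such a function of finitely many $\omega_z$ has values in $[0,1]$, and denote its translates by $F_z$. Each translate of $J$ meets at most $q^2$ translates. So for finite $Z\subset\mathbb Z^2$,

$$E\Big||Z|^{-1}\sum_{z\in Z}F_z-EF\Big|\le\varepsilon+q|Z|^{-1/2}.\tag{5.1}$$

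The restriction of $V_t\Gamma(\omega)$ to a bounded set depends on finitely many coordinates. It is a 1-Lipschitz function of them for every $t$. The constants obtained from Lemma 8 will therefore not depend on $t$.

Suppose the variance does not tend to 0, and write $u=V_tg$. Along some sequence $t\to\infty$, the law of $u(0)$ has a nondegenerate limit. We may thus restrict $t$ to a sequence for which

$$P(u(0)>\ell+5\beta)\ge\alpha,\qquad P(u(0)<\ell-2\beta)\ge\alpha,\tag{5.2}$$

with $\ell$, $\alpha>0$ and $0<\beta<1$ fixed. The field $u$ is 1-Lipschitz and inherits property (a). Using a finite net, we obtain constants $\alpha_\rho>0$, independent of $t$ and $x$, such that

$$P(u>\ell+4\beta\text{ on }\bar B(x,\rho))\ge\alpha_\rho,\qquad P(u<\ell\text{ on }\bar B(x,\rho))\ge\alpha_\rho .\tag{5.3}$$

Apply (5.1) to Lipschitz cutoffs of $u(0)$. It shows that, as $\rho\to\infty$, uniformly in $t$ and $x$,

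$$P\Big(\sup_{B(x,\rho)}u>\ell+4\beta\Big)\to1,\qquad P\Big(\inf_{B(x,\rho)}u<\ell-\beta\Big)\to1.\tag{5.4}$$

For $A\subset\mathbb Z^2$, let $u^A\ge u$ be the field obtained by replacing the coordinates in $A$ by $\kappa$. Write $u^+$ for $u^A$ when $A$ contains each site with probability $\delta$, independently of the other sites and of $\omega$.

LEMMA 9. *There is a $\delta>0$, independent of $t$, for which $u^+$ can be coupled with a copy $u'$ of $u$ so that $|u^+-u'|\le\beta$ everywhere.*

PROOF. Let $\delta>0$ be a lower bound for the $\mu$-measure of the open balls of radius $\beta/2$ in $K$. Let $\mu^+$ be the law of a coordinate after replacement. Take a nonempty closed $F\subset K$ whose closed $\beta$-neighborhood $F^\beta$ is not all of $K$. By connectedness, some point is at distance exactly $\beta/2$ from $F$. The open ball of radius $\beta/2$ about it lies in $F^\beta\setminus F$. Hence

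$$\mu^+(F)\le\mu(F)+\delta\le\mu(F^\beta).$$

Thus $\mu^+(F)\le\mu(F^\beta)$ for all closed $F$. By Strassen's theorem [20], this inequality yields a coupling of $\mu^+$ and $\mu$ at distance at most $\beta$. Use it independently at each site. Q.E.D.

Fix this $\delta$, and put $Q_m=(-m,m)^2$.

LEMMA 10. *Let $b\le\ell+4\beta$ and $\rho,\varepsilon>0$. There is an $m>\rho$ such that, for all large $t$ in the sequence, the following has probability at least $1-\varepsilon$: all points of $B(0,\rho)$ where $u>b$ lie in one component of $Q_m\cap\{u^+>b-\beta\}$.*

PROOF. Let $F=\theta(\min_{\bar B(0,\rho)}u)$, where $\theta$ rises linearly from 0 to 1 on $[b-\beta,b]$ and is constant on either side. By (5.3), $EF\ge\alpha_\rho$. Choose $J$ and $q$ by Lemma 8, with error $\varepsilon\alpha_\rho/2$. Let $F^*$ be $F$ with the coordinates in $J$ replaced by $\kappa$. Then

$$F^*\ge E(F\mid\omega_{J^c}),\qquad E|E(F\mid\omega_{J^c})-EF|\le\varepsilon\alpha_\rho/2 .$$

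Hence $P(F^*=0)\le\varepsilon/2$. Call $z$ *good* if $F^*_z>0$. This depends on $\omega$ alone. If $z$ is good and $A\supset z+J$, then $u^A>b-\beta$ on $B(z,\rho)$.

Fix a large $n$, and let $W=Q_n\cap\{u>b\}$. Let $N(A)$ be the number of components of $Q_n\cap\{u^A>b-\beta\}$ that meet $W$. It is nonincreasing in $A$. We claim that, for large $t$,

$$EN(\varnothing)\le Cn,\tag{5.5}$$

where $C$ depends only on $\beta$. Choose a point $x\in W$ in each component counted by $N(\varnothing)$. The discs $B(x,\beta/4)$ are disjoint. By Corollary 1, the expected number of them that consist entirely of $(\beta/4,4n)$-peaks tends to 0. For any other $x$, a path in $\{u>b-\beta/2\}$ leads from $x$ to a first point $y$ of $\partial Q_n$. The component of $x$ then contains $Q_n\cap B(y,\beta/2)$. There are $O(n/\beta)$ such components, which proves (5.5).

Let $Z$ be the set of integer points with $B(z,\rho)\subset Q_n$. Say that $z$ is *split for $A$* if $W\cap B(z,\rho)$ meets at least two of the components counted by $N(A)$. Partition $Z$ into at most $q^2$ classes, within each of which the sets $z+J$ are disjoint.

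Fix one class and condition on $\omega$. Reveal the replacements in the sets $z+J$ one set at a time, and let $A$ denote the replaced sites revealed so far. If the next $z$ is good and split for $A$, then with conditional probability at least $\delta^q$ all of $z+J$ is replaced, and $N$ drops by at least 1. A point that is split for the full set of replacements is also split when its turn comes. The expected number of good points of $Z$ that are split for the full set is therefore at most $q^2\delta^{-q}Cn$.

Choose $n$, independently of $t$, so that this is less than $\varepsilon|Z|/2$. Then some $z\in Z$ is split with probability less than $\varepsilon$. Translate by $-z$ and take $m=2n$. Q.E.D.

PROOF OF THEOREM 2. We shall surround a low point of $u$ by a high curve, contradicting Corollary 1. Choose constants, independent of $t$, in the following order.

1. Choose $\rho_0$ so that the second probability in (5.4) is at least $0.9$. Put $\alpha'=\alpha_{\rho_0+1}$.
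2. Choose $\rho$ so that the first probability in (5.4) is at least $1-\alpha'/300$.
3. Choose $m$ by Lemma 10 for level $\ell+2\beta$, radius $\rho$ and error $0.1$. Take an integer $D>m+\rho_0+1$, and put $B^\pm=B((0,\pm D),\rho)$.
4. Choose $m'>D+m$ by Lemma 10 for level $\ell+4\beta$, radius $D+\rho$ and error $\alpha'/300$.

A *link* is a path from $B^-$ to $B^+$ in $Q_{m'}\cap\{u>\ell+2\beta\}$. By choices 2 and 4 and Lemma 9, a link exists with probability at least $1-\alpha'/100$ for large $t$.

Let $O_s=\bar B((s,0),\rho_0+1)$. The events "no link avoids $O_s$" and "$u<\ell$ on $O_s$" are decreasing, and together they exclude every link. By positive correlation and (5.3),

$$P(\text{some link avoids }O_s)\ge0.99.\tag{5.6}$$

Take an integer $k>m'$. Complete each link to a closed curve as follows. Join its ends by segments to $(0,\pm D)$, and return along the polygon through $(0,D)$, $(k+1,D)$, $(k+1,-D)$, $(0,-D)$. For integers $|s|\le k$, let $w_s$ be the winding number of this curve about $(s,0)$.

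Let $E_s$ be the event that some link avoids $O_s$ and has $w_s=0$. Define $E'_s$ likewise with $w_s\ne0$. Both events are increasing. By (5.6), the product of the probabilities of their complements is at most $0.01$, so one of them has probability at least $0.9$. The events $E'_{-k}$ and $E_k$ are empty. Hence, for some $s$,

$$P(E_s)\ge0.9,\qquad P(E'_{s+1})\ge0.9 .$$

A link that avoids $O_{s+1}$ also avoids $B((s,0),\rho_0)$ and has $w_s=w_{s+1}$.

With probability at least $0.6$, both links exist and the event of choice 3 holds around both points $(0,\pm D)$. We can then join the upper ends of the two links, and likewise their lower ends, by paths in $\{u^+>\ell+\beta\}$ inside the squares $(0,\pm D)+Q_m$. The result is a closed curve in $Q_{m'}\cap\{u^+>\ell+\beta\}$ that avoids $B((s,0),\rho_0)$ and has nonzero winding number about it. By Lemma 9, such a curve exists in $Q_{m'}\cap\{u>\ell\}$ with probability at least $0.6$.

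With probability at least $\frac12$, this curve exists and the disc contains a point $x$ with $u(x)<\ell-\beta$. The component of $\{u<\ell\}$ containing $x$ then lies in $Q_{m'}$. So every point of $B(x,\beta/2)$ is a $(\beta/2,3m')$-pit. The expected area of such pits in $O_s$ is at least $\pi\beta^2/8$ for all large $t$ in the sequence. By translation invariance, this contradicts Corollary 1. Q.E.D.

COROLLARY 2. *In Theorem 2, suppose that $M$ is square and that an isometry of the plane, with linear part $O$, maps each $\bar m_{ij}$ to $\bar m_{ji}$. Suppose also that $x\mapsto-g(Ox)$ has the law of $g$. Then $c(t)\equiv0$ is a sharp threshold.*

PROOF. Translating all the means does not change the law of $V_tg(0)$, so we may assume $\bar m_{11}=0$. Then $z(q,p)=Oz(p,q)$, and the minimax theorem gives $H(\xi)=-H(-O\xi)$. Consequently $V_t(-g\circ O)=-(V_tg)\circ O$, and $V_tg(0)$ has a symmetric law. Q.E.D.

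EXAMPLE 2. Let $\bar m_{11}=(1,1)$, $\bar m_{12}=(0,1)$, $\bar m_{21}=(1,0)$, $\bar m_{22}=(0,0)$, and take the last relief of Example 1. If the area fraction of the target is fixed above $\frac12$, the target is weakly approachable with probability tending to 1 as the mesh tends to 0. If it is fixed below $\frac12$, the target is weakly excludable with probability tending to 1. The same holds for every $2\times2$ game satisfying (N) in which a reflection fixes $\bar m_{11},\bar m_{22}$ and exchanges $\bar m_{12},\bar m_{21}$, whether or not the quadrilateral is convex.

**6. Necessary and sufficient condition for an interior threshold.** Let $g_*$ and $g^*$ be the essential infimum and supremum of $g(0)$.

THEOREM 3. *Let $d=2$, and let $g$ be a relief that almost surely takes neither of the values $g_*,g^*$. There is a sharp threshold with*

$$g_*<\liminf c(t)\le\limsup c(t)<g^*\tag{6.1}$$

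*if and only if $M$ satisfies* (N).

PROOF. Suppose $w$ lies in all the $T(q)$. Then I can approach $\{w\}$. For each $\ell<g^*$, the set $S(t,\ell)$ contains $w$ with a positive probability that does not depend on $t$. So no sharp threshold has $\limsup c(t)<g^*$. If $w$ lies in all the $R(p)$, the same argument for II contradicts the first inequality of (6.1).

Now assume (N), and take $c(t)$ from Theorem 2. We use the usual renormalization for eroding dynamics (compare [21]). Let $A=1+C_0(2L+8)$ and $t_n=A^nr_0$. For $\ell\ge-1$, let $\pi_n$ be the probability that $V_{t_n}g>\ell$ somewhere in $B(0,t_n)$. This event depends only on the coordinates within $(L+2)t_n$ of the origin.

Put $B=\bar B(0,(L+1)t_{n+1})$ and $r=(2L+7)t_n$. Suppose $B\cap\{V_{t_n}g>\ell\}$ lies in a disc $\bar B(x_0,r)$. Then $V_{t_n}g$ agrees on $B$ with

$$\min\big(V_{t_n}g,\ \ell+2(r+1-|x-x_0|)^+\big).$$

Lemma 2 and (V3) give $V_{t_{n+1}}g\le\ell$ on $B(0,t_{n+1})$.

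So the event at step $n+1$ requires two points of $B$, more than $r$ apart, at which $V_{t_n}g>\ell$. Cover $B$ by $C_1$ discs of radius $t_n$, with $C_1$ independent of $n$. The events for two discs containing such points are independent. Hence $\pi_{n+1}\le C_1^2\pi_n^2$.

By hypothesis, $\pi_0\to0$ as $\ell\uparrow g^*$. So $\pi_n\to0$ for some $\ell<g^*$. For $t_n\le t<t_{n+1}$, (V3) gives $P(V_tg(0)>\ell)\le C_1\pi_n$. Therefore $\limsup c(t)\le\ell$. The lower bound is proved in the same way. Q.E.D.

**7. The case $d=3$.**

THEOREM 4. *There are a $5\times8$ matrix of points of $\mathbb R^3$ satisfying* (N), *a relief on $\mathbb R^3$, and an $\alpha>0$ with the following property. For all $t>0$ and $\frac18<\ell<\frac38$, the set $S(t,\ell)$ is weakly approachable with probability at least $\alpha$, and weakly excludable with probability at least $\alpha$. In particular, there is no sharp threshold.*

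PROOF. Let $e_1,e_2=(\pm1,0,1)/\sqrt2$ and $e_3,e_4=(0,\pm1,1)/\sqrt2$. Index the columns by $(j,\sigma)\in\{1,2,3,4\}\times\{0,1\}$. The entry is $e_j$ in row 0, and $\sigma e_i$ in row $i=1,\dots,4$. The pure maxmin and minmax coincide, and

$$H(\xi)=\operatorname{median}\big(\min_i\xi\cdot e_i,\ 0,\ \max_i\xi\cdot e_i\big).$$

This function is odd. It is not linear, since $H(e_1)=H(e_2)=0<H(e_1+e_2)$. An odd function lying above or below a linear function equals it, so (N) holds.

Call an infinite, locally finite polygonal path *rising* if its edges have directions among the $e_i$. Player I can follow a rising path that starts at the origin. He plays the row of the current edge until $\sum Y_n/N$ has covered that edge, and then turns to the next edge. The total error is $O(1/N)$. By the proof of Lemma 1, which is valid in any dimension, and by translation and scaling, $V_tf(x)\ge a$ whenever $f\ge a$ on a rising path from $x$. Since $H$ is odd, the same holds with both inequalities reversed.

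Let $g=\max(h_1,h_2)$ as in Example 1, where $h_i$ uses the needle $G_i=[-\lambda e_i,\lambda e_i]$ and $\nu(dm)=\Lambda\lambda^{-2}dm$.

Tile the plane $x_2=0$ by squares of side $\lambda/3$ with sides parallel to $e_1,e_2$. Call a square open if each of the two Poisson processes has a point $(y,m)$ with $m>\frac34$, $|y_2|<\frac14$, and $y$ projecting into the square. Squares are open independently, with probability $(1-e^{-\Lambda/72})^2$. Fix $\Lambda$ so large that, with positive probability, there is an infinite sequence of open squares with steps $(1,2)$ or $(2,1)$.

Along this sequence use projected needles of the two directions alternately. In each of the two coordinates, consecutive centers differ by an amount in $[0,\lambda]$. These needles therefore contain a rising path, and $g>\frac12$ on it.

Next tile the plane $x_1=0$ by unit squares with sides parallel to $e_3,e_4$. The probability that $g$ does not vanish identically on a given square is at most $C\Lambda/\lambda$. The needles make an angle of $45^\circ$ with this plane, so these events have a range of dependence that is bounded independently of $\lambda$. A field with bounded range of dependence and density close to 1 dominates an independent field of density close to 1 [15]. So for large $\lambda$ there is, with positive probability, an infinite oriented path of squares on which $g=0$. Their centers define a rising path.

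By translation invariance, each kind of path starts in $B(0,\frac18)$ with positive probability. In the first case $V_tg(0)\ge\frac38$ for all $t$. In the second, $V_tg(0)\le\frac18$ for all $t$. Apply Lemma 1. Q.E.D.

**8. Independent winners on a lattice.** Two players alternately make $n$ binary moves each. The outcome is the pair formed by the sums of their moves. Each outcome is independently a win for the second mover with probability $p\in(0,1)$. Let $P_n(p)$ be the probability that he has a winning strategy. This is the game $\mathrm{ab}_n(p)$ of [7], an alternating form of Example 2.

By backward induction, $P_n(p)=P(X_n(0,0)=1)$, where $X_0$ is i.i.d. Bernoulli($p$) on $\mathbb Z^2$ and

$$Z_n(i,j)=X_n(i,j)\vee X_n(i,j+1),\qquad X_{n+1}(i,j)=Z_n(i,j)\wedge Z_n(i+1,j).\tag{8.1}$$

THEOREM 5. *For every $p$ and all sites $x,y$, we have $P(X_n(x)\ne X_n(y))\to0$. There are numbers $p_n$ such that, for every $\eta>0$, $P_n(p)\to0$ uniformly in $p\le p_n-\eta$, and $P_n(p)\to1$ uniformly in $p\ge p_n+\eta$.*

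Let $a_n$ be the probability of the vertical pattern 101 at a given place in $X_n$. Let $b_n$ be that of the horizontal pattern 010 in $Z_n$.

LEMMA 11. $\sum(a_n+b_n)<\infty$.

PROOF. For any of these configurations, let $h$ and $v$ be the densities of maximal horizontal and vertical runs of ones. View sites as unit squares. Let $\chi^-$ be $v$ minus the density of pairs of vertical runs, in neighboring columns, that have at least a point in common. Define $\chi^+$ likewise, requiring a common edge.

Passing from $X_n$ to $Z_n$ extends each vertical run by one site. It increases by one the overlap of each pair counted in $\chi^-$, and it fuses two runs at each 101. Each pair counted in $\chi^+(Z_n)$ comes from a pair counted in $\chi^-(X_n)$. Also, $h$ is the density of ones minus the density of horizontally adjacent pairs of ones. Hence

$$h(Z_n)=h(X_n)+\chi^-(X_n),\quad v(Z_n)=v(X_n)-a_n,\quad\chi^+(Z_n)\ge\chi^-(X_n)-a_n.\tag{8.2}$$

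Let $s_1,s_3,s_2$ be the probabilities that a $2\times2$ block contains exactly one 1, exactly three, or exactly two on a diagonal. Computing the change of $h$ under a vertical step block by block gives $4\chi^-=s_1-s_3-2s_2$. Moreover $\chi^+=\chi^-+s_2$. So exchanging 0 with 1, and rows with columns, exchanges $h$ with $v$ and $\chi^\pm$ with $-\chi^\mp$. It also exchanges the two steps of (8.1). Therefore

$$v(X_{n+1})=v(Z_n)-\chi^+(Z_n),\quad h(X_{n+1})=h(Z_n)-b_n,\quad\chi^-(X_{n+1})\le\chi^+(Z_n)+b_n.\tag{8.3}$$

By (8.2) and (8.3), the nonnegative quantity $h+v$ drops by at least $b_n$ from $X_n$ to $X_{n+1}$. It drops by at least $a_{n+1}$ from $Z_n$ to $Z_{n+1}$. Q.E.D.

A *corner* of $X_n$ is a $2\times2$ block with a marked site, such that either the marked site is the only 1 in the block, or it is 0 and its two neighbors in the block are 1. There are eight kinds.

LEMMA 12. *The density of corners of $X_n$ tends to 0.*

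PROOF. Consider the block $\{0,1\}^2$ with marked site $(0,0)$. Suppose first that this site is the only 1. Then $Z_n(0,0)=1$ and $Z_n(1,0)=0$. Unless a 101 occurs at one specified place, $Z_n(0,1)=0$. Unless a 010 occurs at one specified place, $Z_n(-1,0)=1$. The same corner then appears in $X_{n+1}$, with marked site $(-1,0)$.

Suppose instead that the marked site is 0. Then $Z_n(0,0)=Z_n(1,0)=Z_n(1,-1)=1$. With the same two types of exception, $Z_n(0,-1)=0$ and $Z_n(2,-1)=1$. The corner then reappears with marked site $(0,-1)$.

Shift $X_n$ by $(n/2,n/2)$, so that the rule commutes with reflections in the axes. We have shown that each kind of corner moves with a fixed velocity $(\pm\frac12,\pm\frac12)$. The probability that it is present at a given place and fails to do so at step $n$ is at most $a_n+b_n$.

Suppose a corner of some kind, at a given place and time $n$, has positive probability of moving in this way forever. Its mirror image in a vertical axis has the same probability and the opposite horizontal velocity. Start the two at the same height, approaching each other from a large integer distance. Since $X_0$ is mixing, both move forever with positive probability. They then come to occupy the same block, where their patterns are incompatible.

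So almost surely no corner moves forever, and the density of corners at time $n$ is at most $8\sum_{j\ge n}(a_j+b_j)$. Q.E.D.

PROOF OF THEOREM 5. Suppose $v(X_n)\ge\varepsilon$. Then vertical runs of zeros of length at most $2/\varepsilon$ have density at least $\varepsilon/2$. If there is no corner within distance $10/\varepsilon$ of such a run, the run and the two ones bounding it are repeated in the neighboring columns. The resulting band narrows by one row at each step, and produces a 101 within $2/\varepsilon$ steps.

Hence $\varepsilon/2$ is at most $\sum_{j\ge n}a_j$ plus $C(\varepsilon)$ times the density of corners. By Lemmas 11 and 12, this is impossible for large $n$. So $v(X_n)\to0$. Horizontal runs of ones and the pattern 010 give $h(X_n)\to0$ in the same way. This proves the first assertion.

Now apply (8.1) to i.i.d. uniform variables $U_0$ on $[0,1]$, obtaining fields $U_n$. We may take $X_n=1\{U_n>1-p\}$. Integrating the first assertion over $p$ gives $E|U_n(x)-U_n(0)|\to0$ for each $x$. The variable $U_n(0)$ is a 1-Lipschitz function of $U_0$ for the maximum metric. So (5.1) gives

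$$\limsup_nE|U_n(0)-EU_n(0)|\le\varepsilon+q|Z|^{-1/2}.$$

Let $|Z|\to\infty$ and then $\varepsilon\to0$. The second assertion follows with $p_n=1-EU_n(0)$. Q.E.D.

REMARKS. (i) Theorem 5 shows that every limit law of $X_n$ is a mixture of the two constant configurations. Convergence to such a mixture at the critical density is conjectured in [7], Section 1.4. We have not shown that the weights converge. By Proposition 4 of [7], the limit points of $p_n$ lie in $[\frac1{64},\frac{15}{16}]$. The existence of the critical value conjectured there is now equivalent to the convergence of $p_n$.

(ii) We expect that $c(t)$ in Theorem 2 always converges. The proof gives neither this nor a rate for the decay of the variance.
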